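\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{The strongest narrowband oscillations from asynchronous neurons
with locally independent intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a model of Gliske \textit{et al.}, independent renewal neurons generate a
narrowband field potential until their interval variability reaches about
25\%. We determine how much stronger the oscillation can be if each neuron is
only required to match a renewal neuron exactly on every $k$ successive spikes.
The results hold for ergodic spike trains, for any prescribed interval density
and any nonzero frequency, to leading order in large $k$. Over $xk$ spikes, the
signal-to-noise ratio can exceed its renewal value $S$ by the factor
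$x+\{x\}(1-\{x\})/x$, where $\{x\}$ is the fractional part, and by no more. A
permanent spectral line can have weight $\pi S/4k$, and no more. Lines
therefore survive any amount of jitter and heterogeneity. Any fixed number of
rationally independent frequencies can reach this limit at once, whereas $m$
harmonics share a normalized total that grows only as $\ln m$.
\end{abstract}

\maketitle

A narrow peak in the spectrum of the local field potential (LFP) is commonly
read as a sign that neurons are firing together. Gliske \textit{et al.}\
\cite{gliske} showed that mutually independent renewal neurons can also produce
such a peak. In their Gaussian model the peak sinks into the noise once the
interval jitter, or the spread of mean intervals among cells, passes roughly
25\% of the mean period. They concluded that the individual cells must fire
quasi-periodically.

A recording, however, tests the renewal hypothesis only through joint
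distributions of limited order, and these do not determine the spectrum. Two
model neurons can share an interval histogram although only one has spectral
lines \cite{chacron}. More generally, prescribed finite-dimensional marginals
place few restrictions on the ergodic type of a process \cite{krengel}, and
steps with limited independence can keep a random walk from spreading evenly
modulo an integer \cite{bkr,bhlv}. To our knowledge, the greatest strength of a
rhythm concealed in this way has not been determined.

Here we find that strength. The neurons remain mutually independent, and every
run of $k$ successive spikes keeps exactly its renewal distribution. We prove
upper bounds on the resulting oscillation and construct ergodic spike trains
that attain them as $k\to\infty$. For a permanent rhythm the answer has a simple
interpretation. Phase locking estimated from $k$ spikes is biased upward
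\cite{vinck}, just as noise aligned to a template comes to resemble the template
\cite{henderson}. We show that, asymptotically, all of this spurious locking can
be turned into true locking.

We begin with a toy example that can be solved for every $k\ge2$. Fix a period
$T=2\pi/\omega$, and let the intervals of a neuron be uniform on
$[\mu-T/2,\mu+T/2)$. The jitter is then 29\% of $T$, and $\mu>T/2$ may vary
freely among cells. Under renewal firing with a random start, the phases
$\theta_j=\omega t_j \bmod 2\pi$ are independent and uniform. The sum
$Z_N=\sum_{j=1}^N e^{i\theta_j}$ therefore has $\E_0|Z_N|^2/N=1$, which is the
white level. Throughout, $\E_0$ denotes expectation under renewal firing.

Now give $k$ successive phases the following density relative to the uniform
distribution:
\begin{equation}
W(\theta_1,\dots,\theta_k)=\frac{\exp(\beta\Re Z_k)}{I_0(\beta|Z_k|)}.
\label{eq:toy}
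\end{equation}
Here $\beta>0$, and $I_0,I_1$ denote modified Bessel functions. Since $W$ is
symmetric, its first and last $k-1$ arguments have the same marginal. Drawing
each new phase from $W$, conditionally on the previous $k-1$, thus gives a
stationary Markov chain. It is ergodic because $W$ is bounded above and away
from zero. Each phase difference determines one interval in the allowed range.

The average of $W$ over a common rotation of all the phases is 1. Hence the
$k-1$ differences are independent and uniform, and any $k$ successive spikes
have exactly the renewal intervals. The same averaging gives
\begin{equation}
\E\cos\theta_1=\frac1k\,\E_0\!\left[|Z_k|
\frac{I_1(\beta|Z_k|)}{I_0(\beta|Z_k|)}\right]
\xrightarrow{\beta\to\infty}\frac{\E_0|Z_k|}{k}.
\label{eq:toylimit}
\end{equation}
No ergodic train with these interval statistics has a vector strength
$\lim|Z_N|/N$ above this limit, as one sees by cutting $Z_N$ into runs of $k$
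terms and using the triangle inequality.

The exact supremum is therefore the mean distance of a $k$-step planar random
walk, divided by $k$. It is $0.5248\ldots$ for $k=3$ \cite{borwein}, and at least
$\sqrt{\pi/4k}$ for every $k$ \cite{sawa}. Since
$\E|Z_N|^2/N\ge N(\E\cos\theta_1)^2$, a train of 500 spikes with independent
neighboring intervals can stand 137 times above the white level. A vector
strength of $0.1$ is compatible with renewal statistics on every 78 successive
spikes.

The toy example relies on the phases being exchangeable, which fails for the
Gaussian intervals of Ref.~\cite{gliske}. We therefore turn to an arbitrary
interval distribution $\nu$ with a density. Its characteristic function
satisfies $|\phi(\lambda)|<1$ for $\lambda\ne0$, and this is the only property
we use. In particular, Gaussian intervals need not be truncated. We call a train
\emph{$k$-renewal} if its intervals $\tau_j=t_j-t_{j-1}$ form a stationary
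ergodic sequence in which any $k-1$ successive terms are independent with
distribution $\nu$. Ergodicity ensures that these statistics hold along each
single train.

Define
\begin{equation}
Z_N(\omega)=\sum_{j=1}^N e^{i\omega t_j},\qquad
R_N(\omega)=\frac{\E|Z_N(\omega)|^2}{N}.
\end{equation}
The cells of a population are independent, and each may have its own $\nu$. Each
also has an independent offset $t_0$ with $\E e^{i\omega t_0}=0$ at the
frequencies considered. Cross terms between cells then vanish, and the voltage
waveform cancels when the LFP spectrum is divided by its white-noise value. The
signal-to-noise ratio (SNR) of Ref.~\cite{gliske} is thus the average of $R_N$
over cells, so it suffices to optimize one cell.

For renewal firing, summing a geometric series gives the familiar result
\cite{cox}
\begin{equation}
\E_0|Z_N|^2=NS+O(1),\quad
S(\omega)=\frac{1-|\phi(\omega)|^2}{|1-\phi(\omega)|^2}.
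\label{eq:S}
\end{equation}
A spectral line instead makes $R_N$ grow in proportion to $N$. Its weight is
$w(\omega)=\lim_{N\to\infty}R_N(\omega)/N$. We will see that this limit exists
and equals the squared vector strength.

Our goal is to prove the following three formulas. In each, $\nu$ and the
positive frequencies are fixed, the supremum is over all $k$-renewal trains, and
$k\to\infty$. First, uniformly in $N\ge k$,
\begin{equation}
\sup R_N(\omega)=[1+o(1)]\,S(\omega)\frac{F(x)}{x},\quad x=\frac Nk,
\label{eq:finite}
\end{equation}
where $F(x)=x^2+\{x\}(1-\{x\})$ is the linear interpolation of $x^2$ between
integers. (For $N\le k$, $R_N$ has its renewal value.) Second,
\begin{equation}
k\,\sup w(\omega)\longrightarrow\frac{\pi}{4}\,S(\omega).
\label{eq:line}
\end{equation}
Third, for $m$ frequencies,
\begin{equation}
k\sup\sum_{l=1}^m\frac{w(\omega_l)}{S(\omega_l)}\longrightarrow
\begin{cases}
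m\pi/4, & \text{case (i)},\\
H_m, & \text{case (ii)}.
\end{cases}
\label{eq:many}
\end{equation}
In case (i) the $\omega_l$ are linearly independent over the rationals. In case
(ii) they are the harmonics $\omega_l=l\omega$. The constant $H_m$, given in
Eq.~\ref{eq:H}, does not depend on $\nu$ or $\omega$, and $H_m/\ln m\to1$ as
$m\to\infty$.

We first need a limit law for renewal firing. For distinct positive
$\omega_1,\dots,\omega_m$, put $e(t)=(e^{i\omega_1t},\dots,e^{i\omega_mt})$, and
let $\T$ be the closure of this curve. It is a compact group acting on $\C^m$ by
coordinatewise multiplication. Write $du$ for its uniform (Haar) probability
measure. We call $X_j=e(t_j)$ the phasor of spike $j$, and now regard
$Z_r=X_1+\dots+X_r$ as a vector. Let $G\in\C^m$ have independent, circularly
symmetric Gaussian coordinates with $\E|G_l|^2=S(\omega_l)$, and let $U$ be
uniform on $\T$ and independent of $G$. We claim that, with $t_0=0$ and
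$r\to\infty$,
\begin{equation}
\sup_{u\in\T}\left|\E_0 f\!\left(\frac{uZ_r}{\sqrt r},uX_r\right)
-\E f(G,U)\right|\to0
\label{eq:clt}
\end{equation}
for every bounded continuous $f$.

Indeed, the variables $\Delta_{jl}=X_{j,l}-\phi(\omega_l)X_{j-1,l}$ are bounded
martingale differences, and their sum over $j\le r$ is
$[1-\phi(\omega_l)]Z_{r,l}+O(1)$. The conditional mean of $|\Delta_{jl}|^2$ is
$1-|\phi(\omega_l)|^2$. Every other conditional second moment is a constant times
$e^{i\lambda t_{j-1}}$ with $\lambda=\pm\omega_l\pm\omega_{l'}\neq0$, so its
average over $j$ tends to zero in mean square by Eq.~\ref{eq:S}. The martingale
central limit theorem applies to bounded differences whose averaged conditional
covariances converge in probability to constants \cite{hall}. It gives
$Z_r/\sqrt r\to G$ in distribution.

Next, a nontrivial character of $\T$ maps $e(t)$ to $e^{i\lambda t}$ for some
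$\lambda\ne0$. The last $s=\lfloor r^{1/3}\rfloor$ intervals multiply its
conditional mean by $\phi(\lambda)^s\to0$, while changing $Z_r/\sqrt r$ by
$o(1)$. This proves joint convergence to $(G,U)$. The convergence is uniform in
$u$ because $\T$ is compact and $(uG,uU)$ is distributed as $(G,U)$.

We can now derive the upper bounds. For Eq.~\ref{eq:finite}, write $N=hk+s$ with
$h\ge1$ and $0\le s<k$. Set $d_j=h+1$ if $(j-1)\bmod k<s$, and $d_j=h$
otherwise. With $Y_a=\sum_{j=a+1}^{a+k}d_je^{i\omega t_j}$, we have
\begin{equation}
Z_N=\sum_{p=0}^{h-1}\frac{(h-p)Y_{pk}+(p+1)Y_{pk+s}}{h(h+1)}.
\label{eq:convex}
\end{equation}
To check this, note that a spike with $d_j=h+1$ collects numerator coefficients
totaling $h$, and a spike with $d_j=h$ collects $h+1$.

Equation~\ref{eq:convex} is a convex combination. Each $Y$ involves only $k$
successive spikes, so its modulus has the renewal distribution. It consists of
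two adjacent runs, of lengths $s$ and $k-s$, and the cross moment of their
unweighted sums is at most $\sum_j j|\phi(\omega)|^j<\infty$. Convexity and
Eq.~\ref{eq:S} give
\begin{align}
\E|Z_N|^2&\le S\,[(h+1)^2s+h^2(k-s)]+O(h^2)\nonumber\\
&=[1+O(1/k)]\,S\,kF(x),
\end{align}
which is the upper half of Eq.~\ref{eq:finite}.

For the lines, fix $b\in\C^m$, write $b\cdot z=\sum_l b_lz_l$, and define
\begin{equation}
D_b(z)=\max_{u\in\T}\Re\, b\cdot(uz).
\end{equation}
This function is subadditive, positively homogeneous, and invariant under $\T$.
In particular, $D_b(Z_N)$ depends only on the intervals. By Kingman's subadditive
ergodic theorem \cite{kingman}, $D_b(Z_N)/N$ converges almost surely to the
constant $A_b=\inf_N\E D_b(Z_N)/N$. For $m=1$ and $b=1$ this is the vector
strength, and bounded convergence gives $w=A_b^2$. Taking $N=k$ in the infimum
yields
\begin{equation}
\sqrt k\,A_b\le\E_0D_b(Z_k/\sqrt k)=\E D_b(G)+o(1).
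\label{eq:upper}
\end{equation}
Here we used Eq.~\ref{eq:clt} and the bounded second moments of $Z_k/\sqrt k$.
The error is uniform for bounded $b$, since
$|D_b(z)-D_{b'}(z)|\le|b-b'||z|$.

We now construct trains that attain these bounds. The idea is that phasor sums
over long segments of a renewal train are nearly independent Gaussians. They are
therefore nearly exchangeable even when the individual phases are not, and we can
bias them as in Eq.~\ref{eq:toy}. We will then correct the interval statistics
exactly, and finally make the train ergodic.

Fix $n\ge3$ and $L>0$. Let $V\ge0$ be a continuous symmetric function of
$z_1,\dots,z_n\in\C^m$ that equals 1 whenever some $|z_i|\ge L$, and satisfies
\begin{equation}
\int_{\T}V(uz_1,\dots,uz_n)\,du=1\quad\text{for all }z_1,\dots,z_n.
\label{eq:V}
\end{equation}
By invariance of $G$, the function $V$ is a probability density relative to $n$
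independent copies $G^{(1)},\dots,G^{(n)}$ of $G$. Write $\E_V$ for expectation
under this density.

Fix also $0<\eta<1/3$. Choose finitely many nonzero continuous functions
$\psi_c\ge0$ on $\C^m$ with sum 1. One of them is supported in
$|z|\ge\max(L,1/\eta)$. The others have supports of diameter at most $\eta$, and
so small that $V$ varies by at most $\eta$ on each product of $n$ supports. We
give a point $z$ the random label $c$ with probability $\psi_c(z)$. Put
\begin{equation}
p_c=\E\psi_c(G)>0,\qquad g_c=\E[G\psi_c(G)]/p_c .
\end{equation}
Since $g_c$ is the conditional mean of $G$ given its label $c$,
\begin{equation}
\E|G-g_c|^2\le\eta^2+\E\big[|G|^2;|G|\ge1/\eta\big]
\xrightarrow{\eta\to0}0.
\label{eq:quant}
\end{equation}

Draw $G^{(1)},\dots,G^{(n)}$ with density $V$ and label them independently. The
label vector $\mathbf c$ is exchangeable. It has probability
$V_{\mathbf c}\prod_ip_{c_i}$, where $V_{\mathbf c}$ is an average of $V$ over
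the corresponding product of supports. Consequently,
\begin{equation}
\sum_{\mathbf c}V_{\mathbf c}\prod_{i=1}^n\psi_{c_i}(z_i)
\le V(z_1,\dots,z_n)+\eta.
\label{eq:labels}
\end{equation}

The first train consists of segments of $r=\lceil k/(n-1)\rceil$ intervals, which
receive the labels $c_1,\dots,c_n$ in cyclic order. From here on, phasors are
measured against a clock private to the cell. That is, $X_j=X_{j-1}e(\tau_j)$,
with an initial value that may be anywhere in $\T$. This changes neither
$|Z_N(\omega_l)|$ nor $D_b(Z_N)$.

A segment with label $c$ and starting phasor $u$ is drawn with density
\begin{equation}
\frac{\psi_c(u\zeta)}{\E_0\psi_c(u\zeta)},\qquad
\zeta=\frac1{\sqrt r}\sum_{j=1}^r e(\tau_1+\dots+\tau_j),
\label{eq:segment}
\end{equation}
relative to $\nu^{\otimes r}$. Let $k\to\infty$ with $n$, $V$ and the $\psi_c$
fixed. By Eq.~\ref{eq:clt} and the second-moment bound, the following hold
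uniformly in $u$. The denominator tends to $p_c$. The phasor sum of the segment
has mean $\sqrt r\,[g_c+o(1)]$. Its final phasor converges weakly to the uniform
distribution.

At segment boundaries, the vector of upcoming labels and the current phasor form
a Markov chain on a compact space, with weakly continuous transitions. A
subsequential limit of its time-averaged distributions is stationary (the
Krylov--Bogolyubov argument). This limit keeps the prescribed distribution of
$\mathbf c$, which is invariant under cyclic shifts. We use this stationary chain
and place the origin uniformly among the $r$ positions of a segment. The sequence
$(\tau_j,X_j)$ is then stationary.

The essential property of this train is that no pattern of $k-1$ intervals is
much more likely than under renewal firing. Consider $n$ successive segments. Let
$\zeta_i$ be their phasor sums divided by $\sqrt r$, measured from the start of
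the first segment, so that the $\zeta_i$ depend only on the intervals. Let
$\rho_{\mathbf c}$ be the distribution of the starting phasor given the labels.
By Eq.~\ref{eq:segment}, the density of the $nr$ intervals relative to
$\nu^{\otimes nr}$ is at most
\begin{equation}
[1+o(1)]\sum_{\mathbf c}V_{\mathbf c}
\int\prod_{i=1}^n\psi_{c_i}(u\zeta_i)\,\rho_{\mathbf c}(du).
\label{eq:density}
\end{equation}

The starting phasor is the final phasor of the preceding segment, so each
$\rho_{\mathbf c}$ converges weakly to $du$. Each $\psi_c$ is continuous, and
constant outside a ball. The integrands therefore form a bounded equicontinuous
family on $\T$ as the $\zeta_i$ vary. We may thus replace $\rho_{\mathbf c}$ by
$du$, with an error $o(1)$ that is uniform in the $\zeta_i$.
Equations~\ref{eq:V} and \ref{eq:labels} then bound the density by $1+2\eta$ for
large $k$. Any $k-1$ successive intervals lie within $n$ segments, so their
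distribution $Q_1$ obeys
\begin{equation}
Q_1\le(1+2\eta)P,\qquad P=\nu^{\otimes(k-1)}.
\label{eq:dom}
\end{equation}
For later use, we multiply all phasors of this train by a single independent
$u_*$, uniform on the $\eta$-neighborhood of the identity in $\T$. The intervals
are unchanged, and $(X_1,\tau_2,\dots,\tau_k)$ now has a bounded density relative
to $du\otimes P$.

The one-sided bound in Eq.~\ref{eq:dom} allows an exact correction. Define
\begin{equation}
Q_2=\frac{P-(1-3\eta)Q_1}{3\eta}.
\end{equation}
This is a probability measure between $P/3$ and $P/3\eta$. Its first and last
$k-2$ coordinates have the same marginal, because this holds for both $P$ and
$Q_1$. It therefore has a stationary Markov extension, by the standard
construction used in the toy example (see Ref.~\cite{goldstein}). We give this
second train an independent uniform initial phasor.

Let $\Pi$ be the distribution of the two-sided sequence $y=(\tau_j,X_j)$ obtained
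by choosing the first train with probability $1-3\eta$ and the second otherwise.
Under $\Pi$, any $k-1$ successive intervals have exactly the distribution $P$.
Moreover, the distribution of $(X_1,\tau_2,\dots,\tau_k)$ has the same null sets
as $du\otimes P$.

It remains to obtain ergodicity. Let $B(y)=(X_1,\tau_2,\dots,\tau_{k-1})$ be the
record of $k-1$ spikes, and fix $0<\delta<1$. We define a Markov chain whose state
is the whole sequence $y$. At each step, with probability $\delta$, replace $y$ by
a fresh sample $y'$ from $\Pi$ conditioned on $B(y')=B(y)$. Then, in either case,
emit spike 1 and apply the shift $\sigma$. Both operations preserve $\Pi$, so the
chain is stationary.

Resampling never alters the next $k-1$ spikes. Hence the $k$ spikes emitted from a
given step onward are spikes $1,\dots,k$ of the state just before that step's
shift. They have the same distribution as under $\Pi$. Furthermore, any $N$
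successive emitted spikes agree with a sample from $\Pi$, except with probability
at most $N\delta$.

A stationary Markov chain is ergodic if every indicator function $I$ of its state
that is almost surely unchanged by a step is almost surely constant. Steps without
resampling give $I(y)=I(\sigma y)$. Steps with resampling then give $I(y)=I(y')$.
Since $y$ and $y'$ are conditionally independent given $B$, it follows that
$I=f(B)$ for some $f$. The identity $f(B(y))=f(B(\sigma y))$ involves only $k$
spikes. By equality of null sets, it also holds for the renewal train with a
uniform initial phasor.

For that renewal train, the correlation between $f(B(y))$ and $f(B(\sigma^jy))$
tends to zero as $j\to\infty$. To see this, consider a character of $X_1$ times a
bounded function of $\tau_2,\dots,\tau_{k-1}$. If the character is nontrivial,
its value at $\sigma^jy$ has conditional mean $O(|\phi(\lambda)|^{j-k})$ given
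$B(y)$, for some $\lambda\neq0$. If the character is trivial, that value is
independent of $B(y)$ for $j\ge k$. Such products span a dense subspace of $L^2$,
which proves the decay. An invariant $f$ must therefore be constant. The emitted
train is thus ergodic, and hence $k$-renewal.

We now evaluate the lines of this train. By the ergodic theorem,
$A_b=D_b(\E X_1)\ge\Re\,b\cdot\E X_1$. The second train contributes nothing to
this mean, so
\begin{equation}
\sqrt r\,\E X_1=(1-3\eta)\,(\E u_*)\,\E_V g_{c_1}+o(1).
\end{equation}
Let $k\to\infty$ and then $\eta\to0$. Using Eq.~\ref{eq:quant} and the
boundedness of $V$, we obtain
\begin{equation}
\liminf_{k\to\infty}\sqrt k\,\sup A_b\ge
\sqrt{n-1}\,\Re\,b\cdot\E_VG^{(1)}.
\label{eq:lower}
\end{equation}

Choose a continuous cutoff $0\le\chi\le1$, equal to 1 on $[0,1/2]$ and to 0 on
$[1,\infty)$, and set
\begin{align}
W(z)&=\frac{\exp(\beta\Re\,b\cdot z)}
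{\int\exp(\beta\Re\,b\cdot(uz))\,du},\nonumber\\
V&=1+\Big[W\Big(\sum_iz_i\Big)-1\Big]\prod_i\chi(|z_i|/L).
\end{align}
This $V$ has all the required properties. Put $\Sigma=\sum_iG^{(i)}$. We have
$V\le1+W(\Sigma)$, and $\E[W(\Sigma)|\Sigma|]=\E|\Sigma|$ by invariance. As
$L\to\infty$, dominated convergence therefore gives
$\E_V\Re\,b\cdot\Sigma\to\E[W(\Sigma)\Re\,b\cdot\Sigma]$. By invariance again,
this limit equals
\begin{equation}
\E\int W(u\Sigma)\,\Re\,b\cdot(u\Sigma)\,du .
\end{equation}

As $\beta\to\infty$, the probability measure $W(u\Sigma)\,du$ concentrates on the
maximizing $u$. The expression thus tends to
$\E D_b(\Sigma)=\sqrt n\,\E D_b(G)$. By symmetry, $\E_VG^{(1)}=\E_V\Sigma/n$, so
the right side of Eq.~\ref{eq:lower} approaches $\sqrt{1-1/n}\;\E D_b(G)$.
Letting $n\to\infty$ and recalling Eq.~\ref{eq:upper}, we arrive at
\begin{equation}
\lim_{k\to\infty}\sqrt k\,\sup A_b=
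\E\max_{u\in\T}\Re\,b\cdot(uG).
\label{eq:master}
\end{equation}

Equation~\ref{eq:master} holds for every finite set of positive frequencies. For
$m=1$ and $b=1$ its right side is $\E|G|=\sqrt{\pi S}/2$, which proves
Eq.~\ref{eq:line}. For rationally independent frequencies, $\T$ is the full torus
by Kronecker's theorem. The choice $b=(1,\dots,1)$ then gives
$A_b=\sum_l\sqrt{w(\omega_l)}$, and the right side is $\sum_l\E|G_l|$. Each term
is separately bounded by Eq.~\ref{eq:line}, so all of them approach their bounds
together. This proves case (i) of Eq.~\ref{eq:many}.

For harmonics, note that $(\sum_l|z_l|^2/S(\omega_l))^{1/2}$ is the maximum of
$D_b(z)$ over the compact set $\sum_lS(\omega_l)|b_l|^2=1$. The convergence
$D_b(Z_N)/N\to A_b$ is almost surely uniform on this set, by the Lipschitz bound
in $b$. Hence $\sum_lw(\omega_l)/S(\omega_l)=(\max_bA_b)^2$.
Equations~\ref{eq:upper} and \ref{eq:master} now give case (ii), with
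\begin{equation}
H_m=\max_{|a|=1}\Big[\E\max_\theta
\Re\sum_{l=1}^ma_l\xi_le^{il\theta}\Big]^2.
\label{eq:H}
\end{equation}
Here the $\xi_l$ are independent circular Gaussians with $\E|\xi_l|^2=1$.

The growth of $H_m$ follows from a classical argument for random trigonometric
polynomials \cite{salem}. At each $\theta$ the real polynomial in Eq.~\ref{eq:H}
is Gaussian with variance $1/2$. If $a_l=m^{-1/2}$, its values at $m$ equally
spaced points are independent, and their expected maximum is
$[1+o(1)]\sqrt{\ln m}$. For any $a$, the expected maximum modulus over $J$ equally
spaced points is at most $\sqrt{\ln2J}$. Bernstein's inequality,
$\|q'\|_\infty\le m\|q\|_\infty$ for degree $m$, bounds the full maximum by
$(1-\pi m/J)^{-1}$ times the maximum modulus on the grid. Taking
$J=\lceil m\ln m\rceil$ proves $H_m/\ln m\to1$.

Only the lower half of Eq.~\ref{eq:finite} remains. We apply the same
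construction with $m=1$ and $V=1$, so that the labels within a cycle are
independent and $\E g_{c_1}=0$. In the first train, $N$ successive spikes consist
of $M=\lfloor N/r\rfloor-1$ complete segments and at most three further pieces,
each within one segment. By the density bound and Eq.~\ref{eq:S}, the sum over
each such piece has mean square at most $Cr$, where $C$ depends only on
$\phi(\omega)$.

Given the labels and the origin, the sum over the $M$ segments has mean
$\sqrt r\,[\sum_{i=1}^Mg_{c_i}+M\,o(1)]$, with indices read cyclically. Counting
the repetitions of each label gives
\begin{equation}
\E\Big|\sum_{i=1}^Mg_{c_i}\Big|^2=nF(M/n)\,\E|g_{c_1}|^2 .
\end{equation}
Take $\eta$ small enough that $\E|g_{c_1}|^2\ge S/2$. Since $nF(M/n)\ge M^2/n$,
the error $M\,o(1)$ is negligible uniformly in $M$. For large $k$ and $x\ge1$ we
also have $rn\ge k$, $r=O(k/n)$, and $(1-4/n)x\le M/n\le x$. The slope of $F$ on
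$[0,x]$ is at most $3x$, so $F(M/n)\ge(1-12/n)F(x)$. The inequalities of Jensen
and Minkowski now yield
\begin{equation}
\E|Z_N|^2\ge[1-O(n^{-1/2})-o(1)]\,kF(x)\,\E|g_{c_1}|^2,
\end{equation}
uniformly in $N\ge k$.

Mixing in the second train retains at least the fraction $1-3\eta$ of this value.
Resampling with $\delta=N^{-3}$ changes $R_N$ by at most $1/N$. Finally,
$\E|g_{c_1}|^2\to S$ as $\eta\to0$ by Eq.~\ref{eq:quant}. Taking $n$ large and
$\eta$ small completes the proof of Eq.~\ref{eq:finite}.

To compare with Ref.~\cite{gliske}, let a cell have Gaussian intervals with mean
$\mu$ and standard deviation $\sigma_{\rm jit}>0$. Whatever the value of $\mu$,
\begin{equation}
S(\omega)\ge\frac{1-|\phi(\omega)|}{1+|\phi(\omega)|}
=\tanh\frac{\omega^2\sigma_{\rm jit}^2}{4}.
\end{equation}
By Eq.~\ref{eq:line}, every cell can therefore carry a line at one common
frequency, with weight at least
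$[\pi/4-o(1)]\,k^{-1}\tanh(\omega^2\sigma_{\rm jit}^2/4)$. The leading term does
not depend on the heterogeneity of the means, and it increases with the jitter.
For exponential intervals $S=1$. Neurons that are exactly Poisson on every $k$
successive spikes can thus have vector strength asymptotic to $\sqrt{\pi/4k}$ at
any chosen frequency.

Three conclusions follow. First, the 25\% limit of Ref.~\cite{gliske} cannot be
inferred from the joint distribution of any fixed number of successive intervals.
That distribution fixes the SNR for $k$ spikes, and Eq.~\ref{eq:finite} gives the
asymptotically largest gain thereafter. Second, a permanent rhythm is weaker by
the factor $\pi/4$. A train tuned to a long recording can approach an SNR of
$SN/k$, but a fixed ergodic train observed indefinitely can approach only
$\pi SN/4k$. Third, permanent harmonics compete for a logarithmic total weight,
while rationally independent lines do not compete at all.

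The constructed cells have independent internal clocks with a common frequency,
and their intervals are dependent over more than $k$ spikes. We do not claim that
real neurons implement these extremal rules, and for general $\nu$ we have not
obtained a rate of convergence in $k$. The upper bounds, on the other hand, need
no mechanism. An LFP whose expected spectrum exceeds them must involve either
correlations between cells or a departure from renewal statistics within $k$
spikes.

\end{document}
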